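# Infinite-dimensional Log-Determinant divergences with unequal regularization: sharp triangle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines the metric properties of the symmetric Alpha-Beta Log-Determinant (Log-Det) divergences on the entire cone of positive definite operators $A+\gamma I$, with $A$ Hilbert-Schmidt. Minh proved that their square roots $d_\alpha$ are metrics when $A$ is trace class and $\gamma$ is fixed, and left the case of varying $\gamma$ for later work. We show that if $\gamma$ varies by a factor $\kappa$, then $d_\alpha$ satisfies the triangle inequality with the optimal constant $\sqrt{(1+\kappa^{2\alpha})/2}$. The case $\kappa=1$ contains Minh's theorem. With no restriction on $\gamma$, the ordinary triangle inequality holds for all triples with consecutive distances $a,b>0$ if and only if $\alpha^2(a^2+ab+b^2)\le 3/2$. Hence $\min\{d_\alpha,R\}$ is a metric on the entire cone exactly when $\alpha^2R^2\le3/2$. We also construct an unbounded, strictly increasing function of $d_\alpha$ that is a metric on the entire cone and has the largest possible order of growth.

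## 1. Introduction

Log-Determinant divergences are a standard tool for comparing symmetric positive definite (SPD) matrices and covariance operators. They share the invariances of the affine-invariant Riemannian distance, and the square roots of some of them are metrics. This work concerns the triangle inequality for these divergences in infinite dimension.

**Finite-dimensional Log-Det metrics**. For SPD matrices $A,B$, the symmetric members of the Alpha-Beta family of Cichocki, Cruces and Amari [2] are

$$D^{(\alpha,\alpha)}(A,B)=\frac1{\alpha^2}\log\det\frac{(AB^{-1})^\alpha+(AB^{-1})^{-\alpha}}2,\qquad \alpha>0. \tag{1}$$

Sra [7] proved that the square root of (1) is a metric for $\alpha=1/2$, the case of the symmetric Stein divergence. General $\alpha$ is treated in [2].

**Infinite-dimensional Log-Det metrics**. Minh [4] extended (1) to a divergence $D^{(\alpha,\alpha)}_{2\alpha}[(A+\gamma I),(B+\mu I)]$, where $A,B$ are trace class operators on a Hilbert space. In applications, $A,B$ are covariance operators and $\gamma,\mu$ are regularization parameters. The following results are known.

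1. For each fixed $\gamma=\mu$, the square root of this divergence is a metric [4, Theorem 4]. The case $\gamma\ne\mu$ is deferred in [4, Remark 7].
2. The divergence extends to Hilbert-Schmidt $A,B$, where it remains positive, symmetric and affine-invariant [5].
3. As $\alpha\to0$, its square root tends to a multiple of Larotonda's Riemannian distance [3], which is a metric with no restriction on $\gamma,\mu$ [4, 5].

To our knowledge, the case $\alpha>0$, $\gamma\neq\mu$ has remained open. The difficulty is that the exponents in the divergence depend on $\gamma/\mu$, so the three sides of a triangle are measured by three different spectral functions.

**Contributions of this work**. We settle this case for all $\alpha>0$, in both the trace class and the Hilbert-Schmidt setting. The unrestricted triangle inequality turns out to be false. We find the optimal constant for every set of regularization parameters, and the exact set of side lengths for which no constant is needed. From these results we obtain metrics on the entire cone that agree with the square root of the divergence up to the largest possible distance.

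**Related work**. Zhang [8] extended Sra's theorem to $C^*$-algebras with a faithful tracial state. That result does not apply here, since the extended trace of [4] is not positive and the exponents vary with the pair of operators. Xiao et al. [6] found a sharp relaxed triangle inequality for a different quantity, the Kullback-Leibler divergence between finite-dimensional Gaussians. Our passage from scalars to matrices follows Sra's strategy of congruence followed by eigenvalue rearrangement [7], which is also used in [8]. Finite-rank approximation is used as in [4]. The new ingredients are the three-point inequality of Theorem 5 and the algebraic estimate of Proposition 2.

**Organization**. Section 2 states the main results. Section 3 puts the divergence in spectral form, Section 4 presents the three-point inequality, and Section 5 describes the extremal examples. Appendix A contains all the proofs.

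## 2. Summary of main results

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. We write $X>0$ if $X$ is bounded, self-adjoint and bounded below by a positive multiple of $I$. Let

$$\Sigma(\mathcal H)=\{A+\gamma I>0:\ A=A^*\text{ is Hilbert-Schmidt},\ \gamma>0\},$$

and let $\mathrm{PTr}(\mathcal H)$ be the subset on which $A$ is trace class. The *scalar part* $\gamma$ of $X=A+\gamma I$ is determined by $X$ and is denoted by $\gamma_X$. For trace class $A$, the extended Fredholm determinant is $\det_{\mathrm X}(A+\gamma I)=\gamma\det(I+A/\gamma)$. This is the normalization used in [4, Theorem 8].

**Definition 1** (**Symmetric Log-Det divergences** [4, 5]). *Let $\alpha>0$ and $X,Y\in\Sigma(\mathcal H)$. Put $S=Y^{-1/2}XY^{-1/2}$, $\nu=\gamma_X/\gamma_Y$ and $\delta=\nu^{2\alpha}/(1+\nu^{2\alpha})$. Then*

$$D^{(\alpha,\alpha)}_{2\alpha}[X,Y]=\frac1{\alpha^2}\log\left[\nu^{\alpha(2\delta-1)}\det{}_{\mathrm X}\left(\frac{S^{2\alpha(1-\delta)}+S^{-2\alpha\delta}}2\right)\right]. \tag{2}$$

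*We write $d_\alpha(X,Y)$ for the square root of (2).*

From now on $\alpha>0$ is fixed. Our first result extends [4, Theorem 4] from one regularization parameter to an arbitrary set of them.

**Theorem 1** (**Optimal triangle constant**). *Let $\Gamma\subset(0,\infty)$ be nonempty and let $\kappa=\sup\Gamma/\inf\Gamma\in[1,\infty]$. If $\kappa<\infty$, then all $X,Y,Z\in\Sigma(\mathcal H)$ with scalar parts in $\Gamma$ satisfy*

$$d_\alpha(X,Z)\le\sqrt{\frac{1+\kappa^{2\alpha}}2}\;\big[d_\alpha(X,Y)+d_\alpha(Y,Z)\big]. \tag{3}$$

*For every such $\Gamma$ the constant is optimal, even among operators $A+\gamma I$ with $A\ge0$ of rank at most one. If $\kappa=\infty$, no finite constant is valid.*

In particular, $d_\alpha$ is a metric on the operators with scalar parts in $\Gamma$ if and only if $\Gamma$ is a single point. The next result shows that the triangle inequality can fail only for large triangles, and it locates the boundary exactly.

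**Theorem 2** (**Exact range of the triangle inequality**). *Let $a,b>0$.*

1. *Assume that*
$$\alpha^2(a^2+ab+b^2)\le\tfrac32. \tag{4}$$
*Then $d_\alpha(X,Z)\le a+b$ for all $X,Y,Z\in\Sigma(\mathcal H)$ with $d_\alpha(X,Y)\le a$ and $d_\alpha(Y,Z)\le b$.*
2. *Assume that (4) fails. Then there are $X,Y,Z\in\mathrm{PTr}(\mathcal H)$ with*
$$d_\alpha(X,Y)=a,\qquad d_\alpha(Y,Z)=b,\qquad d_\alpha(X,Z)>a+b.$$
*The ratios of their scalar parts can be taken arbitrarily close to $1$.*

**Theorem 3** (**Metrics on the entire cone**). *For $R>0$, the function $\min\{d_\alpha,R\}$ is a metric on $\Sigma(\mathcal H)$ if and only if*

$$R\le R_\alpha:=\frac1\alpha\sqrt{\frac32}.$$

*The same holds on $\mathrm{PTr}(\mathcal H)$.*

Truncation loses the ordering of large distances. This ordering can be kept, but only by a function of very slow growth. Define the iterated logarithm by $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ for $x>1$.

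**Theorem 4** (**Unbounded metrics of optimal growth**).

1. *There is a continuous, strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi\circ d_\alpha$ is a metric on $\Sigma(\mathcal H)$, $\varphi(x)=x$ on $[0,R_\alpha]$, and $\varphi(x)=\Theta(2^{\log^*x})$ as $x\to\infty$.*
2. *If $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\varphi\circ d_\alpha$ is a metric on $\mathrm{PTr}(\mathcal H)$, then $\varphi(x)=O(2^{\log^*x})$ as $x\to\infty$.*

Thus no positive power of $d_\alpha$ is a metric on $\mathrm{PTr}(\mathcal H)$, and neither is $\log(1+d_\alpha)$.

*Remark* 1. For the Stein divergence, $\alpha=1/2$, the constant in (3) is $\sqrt{(1+\kappa)/2}$ and $R_{1/2}=\sqrt6$. As $\alpha\to0$, the constant in (3) tends to $1$ and $R_\alpha\to\infty$. Theorem 1 therefore contains both [4, Theorem 4] and, in the limit, the triangle inequality for the Riemannian distance. Our proofs use neither of these results.

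## 3. Spectral form of the divergences

For $\tau,s\in\mathbb R$, define

$$f_\tau(s)=2\big[\log\cosh(\tau+s)-\log\cosh\tau-s\tanh\tau\big],\qquad \ell(\tau)=\sqrt{2\log\cosh\tau}.$$

By Taylor's formula,

$$f_\tau(s)=2s^2\int_0^1(1-\theta)\operatorname{sech}^2(\tau+\theta s)\,d\theta. \tag{5}$$

The function $f_\tau$ is strictly convex, vanishes only at $0$, and satisfies $0\le f_\tau(s)\le s^2$. We also have

$$\ell(\tau)^2=f_0(\tau)=-\log(1-\tanh^2\tau)\ge\tanh^2\tau. \tag{6}$$

Let $P,Q\in\Sigma(\mathcal H)$ have scalar part $1$. Then $Q^{-1/2}PQ^{-1/2}=I+Q^{-1/2}(P-Q)Q^{-1/2}$ has a Hilbert-Schmidt logarithm, so the quantity

$$W_\tau(P,Q)=\operatorname{tr}f_\tau\big(\alpha\log(Q^{-1/2}PQ^{-1/2})\big)$$

is finite. We use the same notation for positive definite matrices. It is convenient to rescale $d_\alpha$ by setting

$$\rho=\sqrt2\,\alpha\,d_\alpha .$$

In terms of $\rho$, condition (4) reads $a^2+ab+b^2\le3$, and $R_\alpha$ becomes $\sqrt3$.

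**Proposition 1.** *Let $X,Y\in\Sigma(\mathcal H)$ and $\tau=\alpha\log(\gamma_X/\gamma_Y)$. Then*

$$\rho(X,Y)^2=\ell(\tau)^2+W_\tau(X/\gamma_X,\,Y/\gamma_Y). \tag{7}$$

*In particular, $\rho$ is symmetric and vanishes exactly on the diagonal.*

On $\mathrm{PTr}(\mathcal H)$, formula (7) is a rewriting of [4, Eq. (45)].

## 4. The three-point inequality

Given $\tau_1,\tau_2\in\mathbb R$, we always write

$$\tau=\tau_1+\tau_2,\qquad T_i=\tanh\tau_i,\qquad p=T_1T_2,\qquad t=T_1+T_2 .$$

For $w_1,w_2\ge0$, define

$$\Psi(w_1,w_2)=\frac{w_1+w_2+\sqrt{4w_1w_2+(T_2w_1+T_1w_2)^2}}{1+p}. \tag{8}$$

**Theorem 5** (**Three-point inequality**). *Let $\tau_1,\tau_2\in\mathbb R$, and let $P_1,P_2,P_3\in\Sigma(\mathcal H)$ have scalar part $1$. Then*

$$W_{\tau_1+\tau_2}(P_1,P_3)\le\Psi\big(W_{\tau_1}(P_1,P_2),\,W_{\tau_2}(P_2,P_3)\big). \tag{9}$$

*The same holds for positive definite matrices of any size.*

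**Special case.** For $\tau_1=\tau_2=0$ we have $\Psi(w_1,w_2)=(\sqrt{w_1}+\sqrt{w_2})^2$, so (9) is the triangle inequality for equal scalar parts. For $1\times1$ matrices this says that

$$\ell(x+y)\le\ell(x)+\ell(y),\qquad x,y\in\mathbb R. \tag{10}$$

For other $\tau_1,\tau_2$, the function $\Psi$ may exceed $(\sqrt{w_1}+\sqrt{w_2})^2$. The following estimate lets the term $\ell(\tau)^2$ in (7) absorb the excess. It is the origin of condition (4).

**Proposition 2.** *Let $w_1,w_2\ge0$ and $v_i=\sqrt{w_i+T_i^2}$. If $v_1^2+v_1v_2+v_2^2\le3$, then*

$$\Psi(w_1,w_2)\le w_1+w_2+2(v_1v_2-p). \tag{11}$$

## 5. Extremal triples and covariance operators

All our optimality statements come from one family of commuting operators. Let $\Pi$ be an orthogonal projection of finite rank $n\geq1$. For $\gamma>0$, $\tau_1,\tau_2\in\mathbb R$ and $s_1,s_2\ge0$, put

$$X=\gamma e^{\tau/\alpha}\exp\Big(\frac{s_1+s_2}{\alpha}\Pi\Big),\qquad Y=\gamma e^{\tau_2/\alpha}\exp\Big(\frac{s_2}\alpha\Pi\Big),\qquad Z=\gamma I. \tag{12}$$

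By Proposition 1,

$$\begin{aligned}\rho(X,Y)^2&=\ell(\tau_1)^2+nf_{\tau_1}(s_1),\\ \rho(Y,Z)^2&=\ell(\tau_2)^2+nf_{\tau_2}(s_2),\\ \rho(X,Z)^2&=\ell(\tau)^2+nf_\tau(s_1+s_2).\end{aligned} \tag{13}$$

Theorems 1 and 4 use $n=1$ and one large eigenvalue. Theorems 2 and 3 use large $n$ and small eigenvalues.

*Remark* 2. Each operator in (12) has the form $c\Pi+\mu I$ with $c\ge0$. If $e_1,\dots,e_n$ is an orthonormal basis of the range of $\Pi$, then $c\Pi$ is the empirical covariance operator of the $2n$ points $\pm\sqrt{nc}\,e_j$. Our results are therefore already optimal for the regularized RKHS covariance operators of [4, Section 7], with the linear kernel on $\mathcal H$.

## Appendix A. Proofs of main results

### Appendix A.1. Proof of the spectral formula

***Proof of Proposition 1.*** Let $T=\tanh\tau$, so that $2\delta=1+T$ and $\nu^{\alpha(2\delta-1)}=e^{\tau T}$. Let $s_j$ be the eigenvalues of $\alpha\log(S/\nu)$. Then $S^\alpha$ has eigenvalues $e^{\tau+s_j}$.

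The operator inside the determinant in (2) thus has eigenvalues $e^{-T(\tau+s_j)}\cosh(\tau+s_j)$ and scalar part $e^{-T\tau}\cosh\tau$. The ratio of the $j$th eigenvalue to the scalar part is $\exp(f_\tau(s_j)/2)$, and $\sum_jf_\tau(s_j)<\infty$. Hence the determinant is well defined and

$$\alpha^2D^{(\alpha,\alpha)}_{2\alpha}[X,Y]=\log\cosh\tau+\tfrac12\sum_jf_\tau(s_j),$$

which is (7). Exchanging $X$ and $Y$ changes the signs of $\tau$ and of all $s_j$, and $f_{-\tau}(-s)=f_\tau(s)$. This gives symmetry. Finally, (7) vanishes exactly when $\tau$ and all $s_j$ vanish, that is, when $S=I$. $\square$

### Appendix A.2. Proof of the three-point inequality

We begin with a scalar inequality that is linear in the values of $f$, so that it can be summed over eigenvalues.

**Lemma 1.** *Let $\tau_1,\tau_2\in\mathbb R$ and $w_1,w_2>0$. There exist $\lambda_1,\lambda_2>0$ such that $\lambda_1w_1+\lambda_2w_2=\Psi(w_1,w_2)$ and*

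$$f_\tau(s_1+s_2)\le\lambda_1f_{\tau_1}(s_1)+\lambda_2f_{\tau_2}(s_2)\qquad\text{for all }s_1,s_2\in\mathbb R. \tag{A.1}$$

***Proof of Lemma 1.*** (i) *Choice of the multipliers.* Put $k=1+p>0$, $T=\tanh\tau=t/k$, $J=T_2w_1+T_1w_2$ and $q=4w_1w_2+J^2$. Define

$$y_1=\frac{2w_2+T_2J}{\sqrt q},\qquad y_2=\frac{2w_1+T_1J}{\sqrt q},\qquad\lambda_i=\frac{1+y_i}k .$$

Since $y_1w_1+y_2w_2=\sqrt q$, we have $\lambda_1w_1+\lambda_2w_2=\Psi(w_1,w_2)$. Moreover,

$$2w_2+T_2J=T_2^2w_1+(2+p)w_2>0,\qquad(2w_2+T_2J)^2-T_2^2q=4kw_2^2 .$$

Thus $y_1\ge|T_2|$, and likewise $y_2\ge|T_1|$. In particular $\lambda_i>0$. From $1\pm T=(1\pm T_1)(1\pm T_2)/k$ we obtain $(1\pm T)/\lambda_i\le1\pm T_i$. Therefore

$$|T+x|<1\quad\Longrightarrow\quad|U_i|<1,\qquad\text{where }U_i=T_i+x/\lambda_i . \tag{A.2}$$

Let $y=T_1y_1+T_2y_2$. Then $y=2kJ/\sqrt q$ and $y_1y_2=1+kJ^2/q$, so

$$y^2=4k(y_1y_2-1). \tag{A.3}$$

(ii) *A cubic with a double root.* Expanding, and using $kT=t$, we get

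$$\lambda_1\lambda_2\big[(T+x)(1+U_1U_2)-U_1-U_2\big]=x(x^2+b_1x+b_0),$$

where

$$b_1=T+\lambda_1T_1+\lambda_2T_2,\qquad b_0=k\lambda_1\lambda_2+T(\lambda_1T_1+\lambda_2T_2)-\lambda_1-\lambda_2 .$$

Substituting $\lambda_i=(1+y_i)/k$ gives $kb_1=2t+y$ and $k^2b_0=k(y_1y_2-1)+t(t+y)$. By (A.3), $b_1^2=4b_0$. Hence

$$\lambda_1\lambda_2\big[(T+x)(1+U_1U_2)-U_1-U_2\big]=x\,(x+b_1/2)^2. \tag{A.4}$$

(iii) *Legendre duality.* For $\sigma\in\mathbb R$ and $|\tanh\sigma+x|<1$, let

$$f_\sigma^*(x)=\max_{s\in\mathbb R}\,[2xs-f_\sigma(s)].$$

The maximum is attained at $s=\operatorname{artanh}(\tanh\sigma+x)-\sigma$. The derivative of $f^*_\sigma$ at $x$ is twice this value of $s$, and $f_\sigma^*(0)=0$. By (A.2), the function

$$G(x)=f^*_\tau(x)-\lambda_1f^*_{\tau_1}(x/\lambda_1)-\lambda_2f^*_{\tau_2}(x/\lambda_2)$$

is defined on the interval $|T+x|<1$. It satisfies $G(0)=0$ and, by the addition formula,

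$$\tfrac12G'(x)=\operatorname{artanh}(T+x)-\operatorname{artanh}\frac{U_1+U_2}{1+U_1U_2}.$$

By (A.4), $xG'(x)\ge0$, and so $G\ge0$. Given $s_1,s_2$, take $x=\tanh(\tau+s_1+s_2)-T$. Then

$$f_\tau(s_1+s_2)=2x(s_1+s_2)-f_\tau^*(x)\le\sum_{i=1}^2\lambda_i\Big[\frac{2x}{\lambda_i}s_i-f^*_{\tau_i}\Big(\frac x{\lambda_i}\Big)\Big]\le\sum_{i=1}^2\lambda_if_{\tau_i}(s_i).\qquad\square$$

**Lemma 2.** *Let $\Pi_n$ be finite-rank orthogonal projections increasing strongly to $I$. For $P\in\Sigma(\mathcal H)$ with scalar part $1$, put $P^{(n)}=\Pi_nP\Pi_n+I-\Pi_n$. Then $W_\sigma(P^{(n)},Q^{(n)})\to W_\sigma(P,Q)$ for all such $P,Q$ and all $\sigma\in\mathbb R$.*

***Proof of Lemma 2.*** Let $S,S'\in\Sigma(\mathcal H)$ have scalar part $1$, and let $h$ be $L$-Lipschitz on an interval containing their spectra. Take orthonormal eigenbases $\{e_i\},\{e'_j\}$ of $S,S'$, with eigenvalues $\mu_i,\mu'_j$. Then

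$$|\langle e_i,(h(S)-h(S'))e_j'\rangle|=|h(\mu_i)-h(\mu'_j)|\,|\langle e_i,e_j'\rangle|\le L\,|\langle e_i,(S-S')e'_j\rangle|.$$

Summing the squares gives the standard bound

$$\|h(S)-h(S')\|_{\rm HS}\le L\|S-S'\|_{\rm HS}. \tag{A.5}$$

The differences $P^{(n)}-P$ and $Q^{(n)}-Q$ tend to $0$ in Hilbert-Schmidt norm. The spectra of $P,Q,P^{(n)},Q^{(n)}$ lie in a fixed interval $[c,1/c]$ with $c>0$. Put $S=Q^{-1/2}PQ^{-1/2}$ and define $S_n$ in the same way from $P^{(n)},Q^{(n)}$. Applying (A.5) to $x^{-1/2}$ shows that $\|S_n-S\|_{\rm HS}\to0$.

The spectra of $S_n,S$ lie in $[c^2,c^{-2}]$. By (5), the function $h(x)=\sqrt{f_\sigma(\alpha\log x)}$ is Lipschitz on this interval. Since $W_\sigma(P,Q)=\|h(S)\|_{\rm HS}^2$, a second application of (A.5) proves the lemma. $\square$

***Proof of Theorem 5.*** By Lemma 2 and the continuity of $\Psi$, it suffices to treat positive definite matrices. The eigenvalues of $Q^{-1}P$, and hence $W_\sigma(P,Q)$, are unchanged by a simultaneous congruence of $P$ and $Q$. We may therefore assume that $P_3=I$.

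We use the Gel'fand-Naimark theorem [1, Section III.4]. It states that invertible matrices $M,N$ satisfy the majorization

$$\log\mathbf s(MN)-\log\mathbf s(N)\prec\log\mathbf s(M),$$

where $\mathbf s$ lists the singular values in decreasing order. Let $(x_j)$, $(y_j)$, $(z_j)$ be the decreasingly ordered eigenvalues of $\alpha\log P_1$, $\alpha\log P_2$ and $\alpha\log(P_2^{-1/2}P_1P_2^{-1/2})$, respectively. The choice $M=P_1^{1/2}P_2^{-1/2}$, $N=P_2^{1/2}$ gives $(x_j-y_j)\prec(z_j)$. As $f_{\tau_1}$ is convex,

$$\sum_jf_{\tau_1}(x_j-y_j)\le\sum_jf_{\tau_1}(z_j)=W_{\tau_1}(P_1,P_2).$$

Let $\varepsilon>0$, and apply Lemma 1 with $w_1=W_{\tau_1}(P_1,P_2)+\varepsilon$ and $w_2=W_{\tau_2}(P_2,I)+\varepsilon$. We obtain

$$W_\tau(P_1,I)=\sum_jf_\tau(x_j)\le\lambda_1\sum_jf_{\tau_1}(x_j-y_j)+\lambda_2\sum_jf_{\tau_2}(y_j)\le\Psi(w_1,w_2).$$

Letting $\varepsilon\to0$ gives (9). $\square$

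### Appendix A.3. Proof of the algebraic estimate

***Proof of Proposition 2.*** Put $J=T_2w_1+T_1w_2$ and

$$m=v_1v_2-p,\qquad\Delta=v_1T_2-v_2T_1,\qquad c=v_1-v_2,\qquad\eta=3-v_1^2-v_1v_2-v_2^2,$$

$$N=w_1+w_2+2m=(v_1+v_2)^2-t^2,\qquad M=2m+pN.$$

We have $\eta\ge0$ by assumption. Since $v_i\ge|T_i|$, we also have $m\ge0$ and $N\ge2m$. Inequality (11) says that $\Psi\le N$. By (8), it is equivalent to the two inequalities

$$M\ge0,\qquad E:=M^2-4w_1w_2-J^2\ge0 .$$

(i) *An identity for $E$.* From $w_i=v_i^2-T_i^2$ we get

$$m^2-w_1w_2=\Delta^2,\qquad T_2w_1=mT_1+v_1\Delta,\qquad T_1w_2=mT_2-v_2\Delta. \tag{A.6}$$

Write $z=mt$ and $\xi=c\Delta$. Adding the last two identities gives $J=z+\xi$. Multiplying them instead by $T_1$ and $T_2$, respectively, and using $T_1v_1-T_2v_2=tc-\Delta$, we get

$$pN=mt^2+(tc-\Delta)\Delta=tJ-\Delta^2. \tag{A.7}$$

It follows that

$$E=4\Delta^2+4mpN+p^2N^2-J^2=4(1-m)\Delta^2+(4zJ-J^2)+p^2N^2.$$

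Now $3(4zJ-J^2)=(3z+\xi)^2-4c^2\Delta^2$ and $3-3m-c^2=\eta+3p$. Hence

$$3E=(3z+\xi)^2+4\eta\Delta^2+3p\,(4\Delta^2+pN^2). \tag{A.8}$$

If $p\ge0$, then $M\ge0$ and $E\ge0$, as required.

(ii) *The case $p<0$.* Put $\omega=-p\in(0,1)$. Direct expansion gives

$$3(4-N)=4\eta+c^2+3t^2, \tag{A.9}$$

so $N\le4$. Also $m=v_1v_2+\omega\ge2\omega>0$. Together with $N\ge2m$, these bounds show that

$$\sigma:=\frac{\omega N}{2m}\in[\omega,1].$$

In particular, $M=2m(1-\sigma)\ge0$.

By (A.7), $4\Delta^2+pN^2=(4-N)\Delta^2+NtJ$. We insert this and (A.9) into (A.8), and use $\omega Nt=2\sigma z$. The result is

$$3E=(3z+\xi)^2+4\eta(1-\omega)\Delta^2-\omega(\xi^2+3t^2\Delta^2)-6\sigma z(z+\xi).$$

By (A.6), $t^2\Delta^2\le t^2m^2=z^2$. Since $6z(z+\xi)=(3z+\xi)^2-(\xi^2+3z^2)$, we conclude that

$$3E\ge(1-\sigma)(3z+\xi)^2+(\sigma-\omega)(\xi^2+3z^2)\ge0.\qquad\square$$

### Appendix A.4. Proofs of Theorems 1, 2, and 3

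For a triple $X,Y,Z\in\Sigma(\mathcal H)$, set

$$\tau_1=\alpha\log(\gamma_X/\gamma_Y),\qquad\tau_2=\alpha\log(\gamma_Y/\gamma_Z),\qquad\ell_i=\ell(\tau_i).$$

By Proposition 1 and Theorem 5, there are $w_1,w_2,w\ge0$ such that

$$\rho(X,Y)^2=\ell_1^2+w_1,\quad\rho(Y,Z)^2=\ell_2^2+w_2,\quad\rho(X,Z)^2=\ell(\tau)^2+w,\quad w\le\Psi(w_1,w_2). \tag{A.10}$$

Subadditivity of the square root in (8) gives

$$(1+p)\,w\le(1+|T_2|)w_1+2\sqrt{w_1w_2}+(1+|T_1|)w_2. \tag{A.11}$$

***Proof of Theorem 1 (Optimal triangle constant).*** Assume that $\kappa<\infty$. Put $\theta=\tanh(\alpha\log\kappa)$ and

$$K=(1-\theta)^{-1/2}=\sqrt{(1+\kappa^{2\alpha})/2}\ \ge1 .$$

We have $|T_i|\le\theta$ and $1+p\ge1-\theta^2$. Thus (A.11) gives $\sqrt w\le K(\sqrt{w_1}+\sqrt{w_2})$. By (10) and the triangle inequality in $\mathbb R^2$,

$$\rho(X,Z)\le K\sqrt{(\ell_1+\ell_2)^2+(\sqrt{w_1}+\sqrt{w_2})^2}\le K\big[\rho(X,Y)+\rho(Y,Z)\big].$$

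This proves (3).

For optimality, take $\gamma\ge\mu$ in $\Gamma$. Use (12) with $n=1$, $\tau_1=-\tau_2=\alpha\log(\gamma/\mu)$, $s_1=s$ and $s_2=0$. The scalar parts of $X,Y,Z$ are $\gamma,\mu,\gamma$. As $s\to\infty$, formula (13) gives $\rho(X,Z)^2\sim2s$ and $\rho(X,Y)^2\sim2(1-T_1)s$, while $\rho(Y,Z)$ is constant. Hence

$$\frac{\rho(X,Z)}{\rho(X,Y)+\rho(Y,Z)}\longrightarrow(1-T_1)^{-1/2}=\sqrt{\frac{1+(\gamma/\mu)^{2\alpha}}2}.$$

Taking the supremum over $\gamma,\mu\in\Gamma$ proves both remaining claims. $\square$

***Proof of Theorem 2 (Exact range).*** We measure $a,b$ in terms of $\rho$, so that (4) reads $a^2+ab+b^2\le3$.

(i) Assume (4). By (6) and (A.10), the numbers $v_i=\sqrt{w_i+T_i^2}$ satisfy $v_1\le a$ and $v_2\le b$. Thus Proposition 2 applies. Since $\cosh\tau=(1+p)\cosh\tau_1\cosh\tau_2$,

$$\ell(\tau)^2=\ell_1^2+\ell_2^2+2\log(1+p)\le\ell_1^2+\ell_2^2+2p .$$

Adding this to (11), we obtain

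$$\rho(X,Z)^2\le\rho(X,Y)^2+\rho(Y,Z)^2+2v_1v_2\le(a+b)^2 .$$

(ii) Assume that $a^2+ab+b^2>3$, and put $c=a+b$. For $u>0$, let $h_u=u-1/u$. For small $\sigma$, define

$$F_u(\sigma)=\cosh\sigma\,\sqrt{u^2-\ell(\sigma)^2}=u+\tfrac12h_u\sigma^2+O(\sigma^4).$$

The quadratic form $h_a\tau_1^2+h_b\tau_2^2-h_c(\tau_1+\tau_2)^2$ has determinant

$$h_ah_b-h_c(h_a+h_b)=\frac{(1+ab)^2-c^2-(c^2-1)(ab-1)}{ab}=3-a^2-ab-b^2<0 .$$

It therefore takes a positive value. Consequently there are arbitrarily small $\tau_1,\tau_2$ with $\ell(\tau_1)<a$, $\ell(\tau_2)<b$, $\ell(\tau)<c$ and

$$F_a(\tau_1)+F_b(\tau_2)>F_c(\tau). \tag{A.12}$$

Fix such a pair. Each $f_\sigma$ is an increasing bijection of $[0,\infty)$. So for every $n$ there are $s_{1,n},s_{2,n}>0$ with

$$nf_{\tau_1}(s_{1,n})=a^2-\ell(\tau_1)^2,\qquad nf_{\tau_2}(s_{2,n})=b^2-\ell(\tau_2)^2 .$$

By (13), the corresponding triple (12) has $\rho(X,Y)=a$ and $\rho(Y,Z)=b$.

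As $n\to\infty$ we have $s_{i,n}\to0$. By (5), $f_\sigma(s)\sim s^2\operatorname{sech}^2\sigma$ as $s\to0$. Hence $\sqrt n\,s_{1,n}\to F_a(\tau_1)$ and $\sqrt n\,s_{2,n}\to F_b(\tau_2)$. By (13) and (A.12),

$$\rho(X,Z)^2\longrightarrow\ell(\tau)^2+\frac{[F_a(\tau_1)+F_b(\tau_2)]^2}{\cosh^2\tau}>\ell(\tau)^2+\frac{F_c(\tau)^2}{\cosh^2\tau}=c^2 .$$

Every sufficiently large $n$ gives the required triple. $\square$

***Proof of Theorem 3 (Metrics on the entire cone).*** We show that $\min\{\rho,R\}$ is a metric if and only if $R\le\sqrt3$. By Proposition 1, only the triangle inequality needs proof, and we may assume that $a=\rho(X,Y)$ and $b=\rho(Y,Z)$ are positive.

Let $R\le\sqrt3$. If $a+b\le R$, then $a^2+ab+b^2\le3$, and Theorem 2 gives $\rho(X,Z)\le a+b$. If $a+b>R$, then $\min\{a,R\}+\min\{b,R\}\ge R$. The triangle inequality holds in both cases.

Let $R>\sqrt3$. Take $a=\sqrt3$ and $0<b<R-\sqrt3$. The second part of Theorem 2 gives a triple in $\mathrm{PTr}(\mathcal H)$ with these two side lengths and $\min\{\rho(X,Z),R\}>a+b$. $\square$

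### Appendix A.5. Proof of the optimal growth rate

Multiplying $x$ by a fixed positive constant changes $\log^*x$ by at most $1$ for large $x$. We may therefore again work with $\rho$ in place of $d_\alpha$.

**Lemma 3.** *If $a=\rho(X,Y)\ge1$ and $b=\rho(Y,Z)$, then $\rho(X,Z)\le a\exp\big((5b+b^2)/2\big)$.*

***Proof of Lemma 3.*** We have $1+p\ge1-|T_2|$ and $(1+|T_2|)/(1-|T_2|)=e^{2|\tau_2|}$. Thus (A.11) gives $\sqrt w\le e^{|\tau_2|}(\sqrt{w_1}+\sqrt{2w_2})$. As in the proof of Theorem 1, it follows that

$$\rho(X,Z)\le e^{|\tau_2|}(a+\sqrt2\,b).$$

By (6), $|T_2|\le\ell_2\le b$. Hence $e^{|\tau_2|}=(1+|T_2|)\cosh\tau_2\le e^{b+b^2/2}$. Finally, $a+\sqrt2\,b\le ae^{3b/2}$ because $a\geq1$. $\square$

Define $g:[0,\infty)\to[1,\infty)$ by $g(x)=1+x$ on $[0,1]$ and $g(x)=2g(\log x)$ for $x>1$.

**Lemma 4.** *The function $g$ is continuous, strictly increasing and $2$-Lipschitz, and $2^{\log^*x}\le g(x)\le2^{1+\log^*x}$. Moreover,*

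$$g(y)-g(x)\le4\log(y/x)\quad(1\le x\le y),\qquad g(x^2)\le g(x)+6\quad(x\ge e). \tag{A.13}$$

***Proof of Lemma 4.*** The two defining formulas agree at $x=1$. Continuity, strict monotonicity and the two-sided bound follow by induction over the intervals $[0,1],[1,e],[e,e^e],\dots$.

We have $g'=1$ inside the first interval and $g'(x)=2/x$ inside the second. Inside the later ones, $g'(x)=(2/x)g'(\log x)\le g'(\log x)$. Hence $g$ is $2$-Lipschitz. The recursion now gives the first bound in (A.13). For $x\ge e$, that bound gives

$$g(x^2)-g(x)=2[g(2\log x)-g(\log x)]\le8\log2<6.\qquad\square$$

***Proof of Theorem 4 (Unbounded metrics).*** (i) Define

$$\psi(x)=\max\{g(x)-g(\sqrt3),0\},\qquad\varphi(x)=\min\{x,\sqrt3\}+\frac{\psi(x)}{200}.$$

By Lemma 4, $\varphi$ is continuous, strictly increasing and of order $2^{\log^*x}$. It satisfies $\varphi(x)\le x$, with equality on $[0,\sqrt3]$.

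Let $a=\rho(X,Y)$, $b=\rho(Y,Z)$ and $u=\rho(X,Z)$. We must show that $\varphi(u)\le\varphi(a)+\varphi(b)$, and we may assume that $0<b\le a$. If $a^2+ab+b^2\le3$, then Theorem 2 gives

$$\varphi(u)\le u\le a+b=\varphi(a)+\varphi(b).$$

Assume now that $a^2+ab+b^2>3$, so that $a>1$. Since $48/200<1/4$, it suffices to prove the two inequalities

$$\min\{a,\sqrt3\}+\min\{b,\sqrt3\}\ge\sqrt3+\tfrac14\min\{b,1\}, \tag{A.14}$$

$$\psi(u)\le\psi(a)+\psi(b)+48\min\{b,1\}. \tag{A.15}$$

Inequality (A.14) is clear if $a\ge\sqrt3$. Otherwise $b\le a<\sqrt3$, and it follows from

$$(a+b)^2>3+ab>3+b\ge(\sqrt3+b/4)^2.$$

To prove (A.15), suppose first that $b\le3$. Lemma 3 gives $u\le ae^{4b}$. By (A.13), $\psi(u)\le\psi(a)+16b$, which implies (A.15).

Suppose next that $b>3$. Lemma 3 gives $u\le ae^{b^4}\le\max\{a,e^{b^4}\}^2$. By (A.13),

$$g(e^{b^4})=2g(b^4)\le2g(b)+24\le g(a)+g(b)+24 .$$

One more application of (A.13) gives $g(u)\le g(a)+g(b)+30$. Since $g(\sqrt3)=2+\log3<4$, we get $\psi(u)\le\psi(a)+\psi(b)+34$. This proves (A.15) and the first part of the theorem.

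(ii) Let $\varphi$ be nondecreasing, with $\varphi\circ\rho$ a metric on $\mathrm{PTr}(\mathcal H)$. For $\sigma\ge4$, use (12) with $n=1$, $\tau_1=-\tau_2=\sigma$, $s_1=e^{2\sigma}$ and $s_2=0$. We have $\ell(\sigma)^2\le2\sigma$ and $f_\sigma(s_1)\le2(1-\tanh\sigma)s_1\le4$. By (13),

$$\rho(Y,Z)^2\le\rho(X,Y)^2\le2\sigma+4\le\sigma^2,\qquad\rho(X,Z)^2=2\log\cosh s_1\ge2s_1-2\log2\ge e^{2\sigma}.$$

The triangle inequality gives $\varphi(e^\sigma)\le2\varphi(\sigma)$. In other words, $\varphi(x)\le2\varphi(\log x)$ for all $x\ge e^4$. After at most $\log^*x$ applications of this bound, the argument falls below $e^4$. Therefore $\varphi(x)\le\varphi(e^4)\,2^{\log^*x}$. $\square$
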